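# Recognising the clique structure of a regular vine in linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphs of m-saturated regular vines, which include the truncated vines, are known to be those whose cliques form a totally balanced family of sets. The best established tests for this property take time $O(L\log L)$, where $L$ is the sum of the sizes of the sets, or time proportional to the area of the incidence matrix. It is shown that deterministic time $O(L)$ suffices on a random access machine, for an arbitrary family of sets. Hence, given the list of cliques of a graph, one can decide in linear time whether the graph comes from a truncated or m-saturated vine. If it does, the vine is obtained at a constant additional cost per retained pair-copula. The same algorithm recognises sparse totally balanced matrices, chordal bipartite graphs and β-acyclic hypergraphs in linear time.

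*Keywords:* regular vines, Bayesian networks, junction tree, totally balanced matrix, chordal bipartite graph, linear-time algorithm

## 1. Introduction

Regular vines (Bedford and Cooke, 2002) build a multivariate distribution from bivariate copulae. In high dimensions, most of these copulae are set to independence, by truncation (Brechmann et al., 2012) or by pruning. When this is done from the top down, the vine is called m-saturated and defines a chordal graph (Kurowicka and Cooke, 2006). Hobæk Haff et al. (2016) use this connection to learn Bayesian networks. Their Proposition 2 gives four necessary conditions for a junction tree to come from a truncated vine. The last condition refers to the lower levels of the vine itself, so the proposition does not provide a test for a given junction tree.

The class of graphs has since been identified. Kovács and Szántai (2017) study the converse problem for cherry trees. Zhu and Kurowicka (2022) show that the graphs of m-saturated vines are the strongly chordal graphs; see also Tran and Tsujie (2023) and Tran et al. (2024). By Farber (1983), these are the graphs whose cliques form a totally balanced family. A closely related description of such families by sequences of trees is due to Lehel (1985).

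Testing total balance has remained slower than testing chordality, which takes linear time (Tarjan and Yannakakis, 1984). The standard method computes a doubly lexical ordering of the incidence matrix (Lubiw, 1987). For a $p\times q$ matrix with $L$ ones and no zero lines, this takes time $O(L\log L)$ (Paige and Tarjan, 1987) or $O(pq)$ (Spinrad, 1993). Uehara (2002) announced a linear-time test, but to our knowledge it was later found to be flawed. More recent papers still use the older bounds (Alderete, 2021; Chakraborty and Jo, 2026).

In this paper we give an $O(L)$ test. The necessary conditions of Hobæk Haff et al. (2016) are thereby replaced by an exact test of optimal order, which covers pruned vines as well. The bound is linear in the size of the junction tree. This is stronger than being linear in the size of the graph, which may have on the order of $L^2$ edges. It is also what is needed to handle chordal bipartite graphs and β-acyclic hypergraphs.

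Section 2 collects definitions and known results. Section 3 explains how a vine is recovered from an ordering of the variables, and states the main theorem. The search that finds the ordering is presented in Section 4, and its running time is analysed in Section 5. Section 6 concludes.

## 2. Regular vines and totally balanced families

A *regular vine* (R-vine) on $V=\{1,\dots,d\}$ is a sequence of trees $T_1,\dots,T_{d-1}$. The nodes of $T_1$ are the variables, and the nodes of $T_{l+1}$ are the edges of $T_l$. The *proximity condition* allows two edges of $T_l$ to be joined in $T_{l+1}$ only if they share a node. The *constraint set* of a variable $v$ is $\{v\}$. That of an edge is the union of the constraint sets of its two ends, and their symmetric difference is its *conditioned pair*. Each edge carries a pair-copula.

An *m-saturated vine* is an R-vine with a set of *retained* edges, such that the ends of a retained edge above $T_1$ are themselves retained. All other edges carry the independence copula. The vine is *$K$-truncated* if exactly the edges of $T_1,\dots,T_K$ are retained. Its *graph* has vertex set $V$, and the conditioned pairs of the retained edges as edges. By a *clique* we mean a maximal complete set.

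Let $\mathcal F$ be a family of nonempty sets with union $V$, where repeated members are allowed, and put $L=\sum_{F\in\mathcal F}|F|$. Its *incidence graph* $H$ is the bipartite graph that joins each member to its elements. The family is *totally balanced* if $H$ has no induced cycle of length six or more. In that case $H$ is also called chordal bipartite, and $\mathcal F$ is called β-acyclic (Fagin, 1983). The property is preserved when members or variables are deleted.

Given an ordering $v_1,\dots,v_d$ of $V$, write $V_i=\{v_1,\dots,v_i\}$. The ordering is *nested* if, for every $i$, the sets $F\cap V_i$ with $v_i\in F\in\mathcal F$ form a chain under inclusion.

The incidence matrix $M$ has a row for each member and a column for each variable. It is *doubly lexical* if both its rows and its columns are in non-increasing lexicographic order. It is *Γ-free* if there are no $i<i'$ and $j<j'$ with
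$$M_{ij}=0,\qquad M_{ij'}=M_{i'j}=M_{i'j'}=1.$$
These are the usual definitions with both orders reversed.

Families are given as lists of lists. Running times refer to a unit-cost random access machine with words of $O(\log L)$ bits. We use the following published results.

- **(F1)** Every 0–1 matrix has a doubly lexical ordering. If the matrix is totally balanced, every such ordering is Γ-free (Lubiw, 1987).
- **(F2)** A doubly lexical ordering of a 0–1 matrix with at most $h$ rows and $h$ columns can be found in time $O(h^2)$ (Spinrad, 1993).
- **(F3)** Suppose that the members of $\mathcal F$ can be ordered as $F_1,\dots,F_r$ so that each $i>1$ has a parent $p(i)<i$ with $F_i\cap(F_1\cup\dots\cup F_{i-1})\subseteq F_{p(i)}$. Then such a *running intersection ordering*, with parents, can be found in time $O(L)$ (Tarjan and Yannakakis, 1984).
- **(F4)** Every R-vine has an R-vine matrix. That is, there are an ordering $v_1,\dots,v_d$ and, for each $i$, an ordering $u_{i,1},\dots,u_{i,i-1}$ of $V_{i-1}$, such that the edges of $T_l$ are $v_i,u_{i,l}\,|\,u_{i,1},\dots,u_{i,l-1}$ for $i>l$ (Morales-Nápoles, 2011; Dißmann et al., 2013).

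The next proposition is standard; see Anstee and Farber (1984) and Lubiw (1987).

**Proposition 1.** *A family is totally balanced if and only if it has a nested ordering. In that case:*

1. *it has a running intersection ordering;*
2. *it has at most $d(d+1)/2$ distinct members;*
3. *the number of members containing three given variables is the minimum, over the three pairs, of the number of members containing the pair.*

*For any family, one can test in time $O(L)$ whether a given ordering is nested, and if so make $M$ Γ-free by ordering its rows.*

*Proof.* If $H$ has an induced cycle of length at least six, the last variable on the cycle violates the chain condition. Conversely, the columns of a Γ-free matrix are in nested order, so (F1) gives the equivalence.

The rows of a Γ-free matrix are in running intersection order. Indeed, take the last column of a row that also occurs in an earlier row. That earlier row is a parent. If there is no such column, any earlier row will do. The members with last element $v_i$ form a chain in $V_i$, so at most $i$ of them are distinct. If $v$ is the last of three variables $a,b,v$, then the members containing $a,v$ and those containing $b,v$ form comparable subfamilies. This proves statements 1–3.

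For the test, sort the rows in non-increasing lexicographic order by partition refinement. The column order is nested exactly when the resulting matrix is Γ-free. Consider a forbidden pattern that minimises $(i'-i)+(j'-j)$. There is no one between rows $i$ and $i'$ in column $j'$, since its row would form a smaller pattern with row $i$ or with row $i'$. Likewise, there is no one between columns $j$ and $j'$ in row $i'$. It therefore suffices to check one entry $M_{ij}$ for each one $(i',j')$. Grouping these checks by $i$ gives time $O(L)$. □

## 3. From cliques to R-vines

It is convenient to work with incomplete R-vine matrices. Fix an ordering $v_1,\dots,v_d$. For each $i$, let $u_{i,1},\dots,u_{i,k_i}$ be distinct elements of $V_{i-1}$, and put
$$U_{i,l}=\{u_{i,1},\dots,u_{i,l}\},\qquad X_{i,l}=U_{i,l}\cup\{v_i\},\qquad 0\le l\le k_i.$$
We call the sets $X_{i,l}$ *nodes*. The sequences form an *array* if every nonempty $U_{i,l}$ is a node. The array is *full* if $k_i=i-1$ for all $i$. Its graph has the edges $\{v_i,u_{i,l}\}$, and by induction on $i$ every node is complete in this graph.

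A node is determined by its last element and its size. This gives the following *descent rule*. Let $Y\subsetneq X_{i,l}$ be a node or the empty set. If $v_i\notin Y$, then $Y\subseteq U_{i,l}$. If $v_i\in Y$, then $v_i$ is the last element of $Y$, and $Y\subseteq X_{i,l-1}$. We store a pointer from $X_{i,l}$ to $U_{i,l}$, so one step of the descent takes constant time.

A full array defines an R-vine, in which $X_{i,l}$ is the edge of $T_l$ joining $X_{i,l-1}$ and $U_{i,l}$. Each node of $T_l$ but the first is joined to one earlier node, so $T_l$ is a tree. For $l\ge2$, the node $U_{i,l-1}$ is an end of $X_{i,l-1}$ and, by the descent rule, an end of $U_{i,l}$. This is the proximity condition. Conversely, by (F4), the retained edges of an m-saturated vine form an array.

**Proposition 2.** *Let a nested ordering of $\mathcal F$ be given, and let $m$ be the number of pairs of variables that lie in a common member. In time $O(L+m)$ one can construct an array whose nodes include all the members, and whose edges are exactly these pairs. In the same time one obtains, for each such pair, the number of members containing it.*

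*Proof.* Suppose that the array has been built on $V_{i-1}$, and that every $F\cap V_{i-1}$ is empty or a node to which we hold a pointer. For the members containing $v_i$, these sets form a chain. Let $k_i$ be the size of the largest. Then $k_i$ is the number of earlier variables that share a member with $v_i$.

Sort the chain by size with a counting sort. Use the descent rule to pass from its largest set, through all the others, to the empty set. The sets visited define $U_{i,k_i}\supset\dots\supset U_{i,0}$. For $F\ni v_i$ we now have $F\cap V_i=X_{i,l}$ with $l=|F\cap V_{i-1}|$, and $u_{i,j}\in F$ exactly when $j\le l$. This gives the new pointers and the counts.

The time for step $i$ is proportional to $k_i$ plus the number of members containing $v_i$. □

We can now prove the known characterisation in the form that we need.

**Proposition 3.** *The members of $\mathcal F$ are constraint sets of a common R-vine if and only if $\mathcal F$ is totally balanced. A graph is the graph of an m-saturated vine if and only if its cliques are totally balanced. It is the graph of a $K$-truncated vine if and only if, in addition, it has $d-K$ cliques, all of size $K+1$.*

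*Proof.* Removing the last element of a node leaves a node or the empty set. Thus the intersection of a node containing $v_i$ with $V_i$ is some $X_{i,l}$. The ordering of an array is therefore nested for all its nodes. This proves necessity in the first statement. In the graph of an array, a clique with last element $v_i$ lies in the complete set $X_{i,k_i}$, and so equals it. This proves necessity in the second statement.

For sufficiency, construct the array of Proposition 2. Its ordering is nested for the family consisting of its nodes and $V$. A second application of Proposition 2 extends it to a full array. Retaining the original edges gives the required m-saturated vine.

If there are $d-K$ cliques of size $K+1$, their last elements are distinct, so $k_i=K$ for all $i>K$. Then $V_{K+1}$ is complete, and $k_i=\min(K,i-1)$ for all $i$. Hence the vine is $K$-truncated. Conversely, these values of $k_i$ give the cliques $X_{i,K}$, $i>K$. □

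It remains to find a nested ordering. This is our main result.

**Theorem 1.** *There is a deterministic algorithm that decides in time $O(L)$ whether a family $\mathcal F$ is totally balanced. If it is, the algorithm returns a Γ-free ordering of the incidence matrix, and hence a nested ordering of the variables. Consequently:*

1. *one can decide in time $O(L)$ whether some R-vine has all members of $\mathcal F$ as constraint sets;*
2. *if $\mathcal F$ is the list of cliques of a graph $G$ with $m$ edges, one can decide in time $O(L)$ whether $G$ is the graph of an m-saturated vine, and whether it is the graph of a $K$-truncated vine. When it is, the array of retained edges of such a vine is found in additional time $O(d+m)$.*

**Corollary 1.** *Total balance of a $p\times q$ matrix, given by the positions of its $L$ ones, can be decided in time $O(p+q+L)$. Chordal bipartite graphs, β-acyclic hypergraphs and strongly chordal graphs can be recognised in time linear in the size of their adjacency or incidence lists.*

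*Proof.* Only the last class needs comment. Chordality can be tested, and the cliques of a chordal graph listed, in linear time (Tarjan and Yannakakis, 1984). A graph is strongly chordal exactly when its cliques are totally balanced (Farber, 1983). □

## 4. Ordering the variables

Until the final proof in Section 5.4, we assume that $\mathcal F$ is totally balanced. We number the vertices on both sides of $H$ in a single sequence, and afterwards extract an ordering of the variables.

Write $N(x)$ for the neighbourhood of $x$ in $H$, and $\deg x=|N(x)|$. For a set $P$ of vertices, put $N_P(x)=N(x)\cap P$. A numbering is *admissible* if the following hold at every vertex $x$, with $P$ the set of vertices numbered before $x$.

- **(A1)** The sets $N_P(u)$, $u\in N(x)\setminus P$, form a chain.
- **(A2)** If $u\in N(x)\setminus P$, every vertex of $N_P(x)$ is adjacent to every vertex of $N_P(u)$.
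- **(A3)** If $u\in N(x)\setminus P$ and $x'\in N(u)\setminus P$, then $N_P(x')\subseteq N_P(x)$.

**Proposition 4.** *An admissible numbering can be converted into a nested ordering in time $O(L)$.*

*Proof.* Start with the ordered partition of $V$ that has a single class, and go through the vertices of $H$ in numbering order. At a member $F$, replace each class $S$ by $S\cap F$ followed by $S\setminus F$. At a variable $v$, replace its class $S$ by $\{v\}$ followed by $S\setminus\{v\}$. Empty classes are dropped. This partition refinement takes time $O(L)$ and ends with a total order $\lhd$ on $V$.

For distinct $v,v'$ in a member $F$, we have $v\lhd v'$ in each of the following cases.

(i) *The variable $v$ is numbered before both $v'$ and $F$.* By (A3) at $v$, no member numbered before $v$ contains $v'$ without containing $v$.

(ii) *Both variables are numbered after $F$, and some member numbered before $F$ contains $v$ but not $v'$.* By (A1) at $F$, no member numbered before $F$ contains $v'$ without containing $v$.

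Fix $v$, let $P$ be the set of vertices numbered before it, and put $S=\{v':v'\lhd v\}$. If $F\ni v$ is numbered after $v$, then (i) gives $F\cap S=N_P(F)$. By (A1) these sets form a chain. By (A2) they lie in every member that contains $v$ and is numbered before $v$.

It remains to compare two members $E,F\ni v$, numbered in the order $E,F,v$. Let $v'\in F\setminus E$. If $v'$ were numbered before $F$, then (A2) at $F$, with $u=v$, would give $v'\in E$. So $v'$ is numbered after $F$, and (ii) gives $v\lhd v'$. Hence $F\cap S\subseteq E\cap S$. □

Call $P$ *convex* if $H$ has no induced path with at least three edges, both ends in $P$, and all inner vertices outside $P$. This is a variant of the $m^3$-convexity of Dragan et al. (1999). Vertices outside $P$ are *free*, and so are edges between free vertices. Put $c(x)=|N_P(x)|$. The *value* of a free edge $xy$ is $c(x)+c(y)$.

Convexity has two immediate consequences.

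- **(C1)** For a free vertex $y$, the sets $N_P(u)$ of its free neighbours $u$ form a chain.
- **(C2)** For a free edge $xy$, every vertex of $N_P(x)$ is adjacent to every vertex of $N_P(y)$.

A failure of (C1) would give a forbidden path with four edges, and a failure of (C2) one with three.

The next proposition enlarges a convex set. It is an edge version of the maximum cardinality search of Tarjan and Yannakakis (1984). The separators that appear in it are complete bipartite, as in Golumbic and Goss (1978) and Kloks and Kratsch (1995).

**Proposition 5.** *Let $P$ be convex, let $xy$ be a free edge of maximum value, and put*
$$Z=\{z\in N(x)\setminus P:\ c(z)=c(y)\}.\tag{1}$$
*Then $P\cup Z$ is convex. If $Z$ is numbered directly after $P$, in any order, then (A2) and (A3) hold at its vertices. For some order, (A1) holds as well.*

*Proof.* Let $\Omega$ be the component of $H-P$ containing $xy$. Put $A=N_P(y)$ and $B=N_P(x)$.

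*Step 1: every neighbour of $\Omega$ in $P$ lies in $A\cup B$.* Suppose that $p$ is an exception. Take a shortest path $u_1,\dots,u_k=p$ from $\{x,y\}$ to $p$ through $\Omega$, and let $u_0$ be the other end of $xy$. Then $k\ge3$, and $u_0,\dots,u_k$ is an induced path.

Let $0\le i\le k-3$ and $q\in N_P(u_i)$, so that $q\ne p$. Suppose that $q$ is not adjacent to $u_{i+2}$. If $q$ has a neighbour $u_j$ with $j>i$, the first one has $j\ge i+4$ and closes an induced cycle of length at least six. Otherwise, the path $q,u_i,\dots,u_k$ violates convexity. Hence $N_P(u_i)\subseteq N_P(u_{i+2})$.

It follows that $N_P(u_{k-2})\cup N_P(u_{k-1})$ contains $A\cup B\cup\{p\}$. The edge $u_{k-2}u_{k-1}$ then has a larger value than $xy$, a contradiction.

Thus $N_P(u)\subseteq A$ for the vertices $u\in\Omega$ on the side of $y$, and $N_P(u)\subseteq B$ for those on the side of $x$. In particular, $Z$ consists of the vertices of $\Omega$ that are adjacent to all of $A\cup\{x\}$. Together with (C2), this shows that $A\cup\{x\}$ is completely joined to $B\cup Z$.

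*Step 2: $P\cup Z$ is convex.* A forbidden path must have an end $z\in Z$, since $P$ is convex. Its inner vertices lie in $\Omega\setminus Z$. Its other end lies in $A\cup B\cup Z$ and is not adjacent to $z$, so it lies in $B\cup Z$. The path therefore has an even number of edges, at least four.

The vertex at distance two from $z$ on the path is not in $Z$, so some $r\in A\cup\{x\}$ is not adjacent to it. The vertex $r$ is adjacent to both ends, and hence is not on the path. Following the path from $z$ to the next neighbour of $r$ gives an induced cycle of length at least six, a contradiction.

*Step 3: (A2) and (A3) hold.* When $z\in Z$ is numbered, its numbered neighbours form $A$. The numbered neighbours of a free neighbour $u$ of $z$ lie in $B\cup Z$, which gives (A2). Those of a free neighbour of $u$ lie in $A$, which gives (A3).

*Step 4: (A1) holds for some order.* Let $Y$ be the set of free vertices with a neighbour in $Z$, and let $*$ be a new element. Consider the family consisting of $B\cup\{*\}$ and the sets $N(u)\cap(B\cup Z)$, $u\in Y$. It is totally balanced. Indeed, a long induced cycle would have to pass through the member $B\cup\{*\}$, and the rest of the cycle would violate the convexity of $P$.

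Among the orderings of its incidence matrix with $B\cup\{*\}$ as first row, choose the one that is lexicographically largest when read row by row. Exchanging neighbouring lines shows that the columns, and the rows after the first, are in non-increasing order. The columns of $B\cup\{*\}$ therefore come first. The first row exceeds all others, because they lack $*$.

The ordering is thus doubly lexical, and by (F1) its column order is nested. Since $N_P(u)\subseteq B$ for $u\in Y$, the induced order on $Z$ satisfies (A1). □

To keep $Z$ small compared with the degrees of its vertices, we break ties by degree. Define
$$\operatorname{rank}(x)=2\lfloor\log_2\deg x\rfloor+\begin{cases}1,&x\text{ a variable},\\0,&x\text{ a member}.\end{cases}$$
Adjacent vertices have different ranks. The end of an edge with the higher rank is its *head*, and the other end is its *tail*.

**Algorithm 1**

```
Input: the incidence graph H of a totally balanced family
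P = empty set
while there is a free edge do
    Among the free edges of maximum value, select one whose head
        has the least rank. Call its tail x and its head y.
    Form the set Z in (1).
    Number Z in an order that satisfies (A1), and add Z to P.
end while
Number the remaining vertices in any order.
Output: the ordering obtained from Proposition 4
```

We call one pass through the loop a *round*. The empty set is convex, so Proposition 5 applies in every round. The vertices left at the end have no free neighbours, and satisfy (A1)–(A3) trivially. The output is therefore nested.

For $z\in Z$, the edge $xz$ has maximum value. Its head cannot be $x$, because $x$ has lower rank than $y$. Hence $z$ has higher rank than $x$, and
$$|Z|+c(x)\le\deg x<2\deg z\qquad\text{for all }z\in Z.\tag{2}$$

## 5. Running time

Two tasks must be carried out efficiently: ordering $Z$, and selecting the edge. For both, we cover the relevant part of the sparse matrix by blocks whose total area is linear.

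### 5.1. Blocks

The *order* of a subfamily is the larger of its number of members and the size of its union.

**Proposition 6.** *Let a totally balanced family have $r$ members, each of size less than $2t$, and let its union have $n$ elements. In time linear in its total size, the family can be partitioned into blocks of order less than $6t$, whose orders sum to at most $6(n+r)$.*

*Proof.* Find a running intersection ordering $F_1,\dots,F_r$ by Proposition 1 and (F3). An element is *new* in the first member that contains it. Give each member a weight of one plus its number of new elements. Each weight is at most $2t$, and the total weight is $n+r$.

Keep an initially empty group $O_i$ for each index. For $i=r,\dots,2$, move $F_i$ and the contents of $O_i$ into $O_{p(i)}$. If $O_{p(i)}$ now has weight at least $t$, output it as a block and empty it. Finally, output $O_1\cup\{F_1\}$. With linked lists, each move takes constant time.

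By the running intersection property, every element covered by $O_i$ either lies in $F_i$ or is new in a member of $O_i$. A block other than the last has weight in $[t,4t)$. Its order is therefore less than $6t$, and at most six times its weight. The last block has weight less than $3t$. Its order is at most its weight, since all elements of $F_1$ are new. □

In particular, the squares of the orders sum to at most $36t(n+r)$.

The next proposition uses the sharing of repeated row patterns, as in the method of Arlazarov et al. (1970).

**Proposition 7.** *A totally balanced matrix with at most $h$ rows and $h$ columns can be preprocessed in time $O(h^2)$, so that the sum of any $s\ge1$ of its rows can be computed in time $O(h\sqrt s)$.*

*Proof.* Pad with zeros so that $h$ is a power of two, and arrange the dyadic intervals of columns in a binary tree. A *pattern* on an interval is the restriction of a row to it. By Proposition 1, an interval of length $g$ has at most $1+g(g+1)/2\le2g^2$ patterns.

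A pattern on an interval of length at least two is a pair of patterns on its halves. Working upwards, identify equal patterns by radix sorting these pairs, and store pointers to the two halves. This takes time $O(h)$ for each of the $2h-1$ intervals.

Given $s$ rows, record the multiplicities of their patterns at the root. Pass the multiplicities down the tree, adding them at equal patterns and listing only the nonzero ones. The multiplicities of the pattern $1$ at the leaves form the required sum. The work is proportional to
$$\sum_{g=1,2,4,\dots,h}\frac hg\min(s,2g^2)\le6h\sqrt s.\qquad\square$$

### 5.2. Ordering the vertices of a round

**Proposition 8.** *Given $Z$ and the counts $c$, an order of $Z$ that satisfies (A1) can be found in time $O(D)$, where $D=\sum_{z\in Z}\deg z$.*

*Proof.* Put $q=|Z|$ and $k=c(x)$. By (2), $q(q+k)\le2D$.

Let $Y$ be the set of free vertices with a neighbour in $Z$. By Step 1 of Proposition 5, $c(u)\le k$ for $u\in Y$. Introduce symbols $\beta_1,\dots,\beta_k$, and define
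$$F_u=(N(u)\cap Z)\cup\{\beta_1,\dots,\beta_{c(u)}\},\qquad u\in Y.$$
The symbols in $F_u$ are never written out.

If $u,u'\in Y$ have a common neighbour in $Z$, then by (C1), $N_P(u)\subseteq N_P(u')$ exactly when $c(u)\le c(u')$. So an order of $Z$ satisfies (A1) exactly when $\beta_1,\dots,\beta_k$, followed by that order, is nested for the sets $F_u$. By Proposition 5 such an order exists. In particular, these sets are totally balanced.

Call the symbols and the elements of $Z$ *items*. For items $a,b$, put $Y_a=\{u:a\in F_u\}$ and $w(a,b)=|Y_a\cap Y_b|$.

*Computing $w$.* The values $w(z,\beta_j)$ and $w(\beta_i,\beta_j)=|Y_{\beta_{\max(i,j)}}|$ are cumulative frequencies of $c$ on $Y_z$ and on $Y$. These frequencies are found in time $O(D+qk)$.

For pairs within $Z$, let $t\le q$ be a power of two, and consider the $r_t$ sets $N(u)\cap Z$ whose size lies in $[t,2t)$. Partition them by Proposition 6. In a block of order $h$, (F1) and (F2) give a nested ordering, and Proposition 2 then gives all pair counts, in time $O(h^2)$. Add the counts into a $q\times q$ table. The total time is
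$$O\Big(q^2+\sum_t t(q+r_t)\Big)=O(q^2+D)=O(D).$$

*Eliminating vertices.* Start with $W=Z$. Call $z\in W$ *removable* if the sets $F_u\ni z$, restricted to $W$ and the symbols, form a chain. The last element of $W$ in a nested ordering that begins with the symbols is removable. We can therefore delete removable elements until $W$ is empty. The reverse of the deletion order satisfies (A1).

Now $z$ is removable exactly when the sets $Y_z\cap Y_a$, for the other remaining items $a$, form a chain. Both conditions exclude two members containing $z$, of which one contains $a$ but not $b$ and the other $b$ but not $a$.

For each $z$, keep the other remaining items in a doubly linked list, in non-increasing order of $w(z,\cdot)$. A counting sort builds the list in time $O(\deg z+q+k)$. Then $z$ is removable exactly when $Y_z\cap Y_b\subseteq Y_a$ whenever $b$ directly follows $a$. By statement 3 of Proposition 1, this inclusion is equivalent to
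$$w(a,b)\ge w(z,b).\tag{3}$$

Keep a count of the violations of (3) in each list, and a queue of the vertices whose count is zero. A deletion changes at most three consecutive pairs in each list, and a removable vertex stays removable. The elimination thus takes time $O(D+q(q+k))=O(D)$. □

Inequality (3) is the perfect elimination condition for symmetric matrices of Laurent and Tanigawa (2020). Here it expresses an inclusion of sets, which is why consecutive pairs suffice.

### 5.3. Selecting the edge

**Proposition 9.** *The edges $xy$ and the sets $Z$ of all rounds can be found in total time $O(L)$.*

*Proof.* If $y$ is the head of a free edge, let $\lambda(y)$ be the largest $c(u)$ over the tails $u$ of such edges. Call $c(y)+\lambda(y)$ the *key* of $y$. We need a vertex $y$ with the largest key and, subject to that, the least rank. Then $x$ and $Z$ are found by scanning $N(y)$ and $N(x)$. By (2) this costs $O(\deg y)$, and $y$ is numbered in this round. The counts $c$ are maintained by scanning the neighbourhood of each vertex when it is numbered. It remains to maintain $\lambda$ and to find $y$.

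*The blocks.* Fix a rank, and let $[t,2t)$ be its range of degrees. For each vertex of this rank, take its set of neighbours of higher rank, if this set is nonempty. The incidence graph of these sets is an induced subgraph of $H$, so Proposition 6 applies. Do this for every rank.

Each block $Q$ has a parameter $t_Q$, an order $h_Q<6t_Q$, and a matrix whose rows are tails and whose columns are heads. Every edge of $H$ occurs in exactly one block, and every vertex is a tail in at most one. All vertices in a block with parameter $t$ have degree at least $t$, and there are two ranks for each power of two $t$. Hence
$$\sum_Q t_Qh_Q\le12\sum_t t\,\big|\{v:\deg v\ge t\}\big|\le24\sum_v\deg v=48L.\tag{4}$$
We may therefore spend time $O(t_Qh_Q)$ on block $Q$. This covers writing down its matrix and preprocessing it by Proposition 7.

*The data in a block.* Write $t=t_Q$ and $h=h_Q$. Partition the free tails $u$ of $Q$ into *classes* according to $N_P(u)$. We store:

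- the number $a(R,y)=|R\cap N(y)|$, for each class $R$ and head $y$;
- for each free head $y$, a doubly linked list of the classes with $a(R,y)>0$, in decreasing order of $N_P$;
- for each class, the free heads whose list begins with it.

The order in each list is well defined by (C1). If the list of $y$ is nonempty, let $\lambda_Q(y)$ be the value of $c$ on its first class. Then $\lambda(y)=\max_Q\lambda_Q(y)$. Initially there is one class.

*Updating after a round.* First remove all vertices of $Z$, both as heads and as tails. A head is removed in constant time for each block that contains it. A tail is removed in time $O(h)$, by subtracting its row and correcting the lists.

Next, add the vertices $z\in Z$ to $P$ one at a time. All remaining vertices are free for the convex set reached at the end of the round. Their chains in (C1) therefore remain chains at each intermediate stage.

A scan of $N(z)$ finds the classes that meet it, in all blocks, in time $O(\deg z)$. Suppose that such a class $R$ is not contained in $N(z)$. Split it into $R^+=R\cap N(z)$ and $R^-=R\setminus N(z)$. Compute the numbers $a$ for the smaller part by Proposition 7, and for the larger part by subtraction. In each list, replace $R$ by $R^+$ followed by $R^-$, omitting a part with count zero, and update the first classes. If the smaller part has $s$ elements, this takes time $O(h\sqrt s)$. The lists stay in order, since a strict inclusion cannot be reversed by adding a new vertex to $P$.

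After the splits, go through the classes contained in $N(z)$. Increase $\lambda_Q(y)$ by one for each head $y$ whose list begins with such a class.

*The cost of the splits.* Regard each removed tail as a singleton class. The quantity $\sum_R\sqrt{|R|}$ then never decreases, and never exceeds $h$. A split into parts of sizes $s\le s'$ increases it by
$$\sqrt s+\sqrt{s'}-\sqrt{s+s'}\ge(2-\sqrt2)\sqrt s.$$
All splits in $Q$ therefore cost $O(h^2)$ together, as do all removals.

*The number of increases.* We claim that $\lambda_Q(y)$ is increased fewer than $4t$ times. Let $T$ be the set of all tails of $Q$ adjacent to $y$. A vertex $z$ causes at most one increase. If it does, it has a neighbour $u\in T$ such that $u$ and $y$ are both free at the end of the round that numbers $z$.

Let $P_1$ be the last value of $P$ between rounds that is disjoint from $T\cup\{y\}$. By (C1), the sets $N_{P_1}(u)$, $u\in T$, form a chain. Their union has fewer than $2t$ elements, and contains every $z\in P_1$ that causes an increase.

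If the next round numbers $y$, there are no further increases. Otherwise it numbers some $u^*\in T$. For a later increase caused by $z$, apply (C2) to the edge $uy$ at the end of the round that numbers $z$. This shows that $z$ is adjacent to $u^*$. As $\deg u^*<2t$, the claim follows.

The total work in $Q$, including all changes of the values $\lambda_Q(y)$, is thus $O(th)$. By (4), the sum over all blocks is $O(L)$.

*Taking maxima.* All values $\lambda_Q(y)$ lie in $[0,2\deg y)$. For each $y$, keep its blocks in buckets by this value, with a pointer to the highest nonempty bucket. The pointer starts at zero and rises only through the unit increases just counted. These also pay for its downward moves. Hence all $\lambda(y)$ and all keys are maintained in time $O(L)$.

Finally, keep the vertices in buckets by rank and key, and count the vertices with each key. A vertex with degree in $[t,2t)$ has key less than $4t$, so there are $O(L)$ buckets. A round increases the value of any free edge by at most $|Z|$. To find the new largest key, we raise the old one by $|Z|$ and search downwards, at a total cost of $O(L)$. We then try the ranks in increasing order. This finds $y$ in time $O(1+\log\deg y)$, which is charged to $y$. □

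### 5.4. Proof of Theorem 1

If $\mathcal F$ is totally balanced, Algorithm 1 returns a nested ordering. The sets $Z$ are disjoint, so Propositions 4, 8 and 9 bound its running time by $CL$ for an absolute constant $C$.

On an arbitrary family, run the same program for at most $CL$ steps. Reject if it does not finish, attempts an undefined operation, or fails to return an ordering of $V$. Otherwise apply the test of Proposition 1, and accept exactly when the ordering is nested. By Proposition 1, this accepts precisely the totally balanced families, and it produces a Γ-free ordering.

The decisions in statements 1 and 2 follow from Proposition 3, and the array is constructed by Proposition 2. The cliques are nodes $X_{i,k_i}$ with distinct $i$, so $L\le d+m$. This gives the stated construction time. □

## 6. Conclusions

Whether a junction tree comes from a truncated or m-saturated regular vine can be decided in time proportional to the time needed to read it. When it does, the array gives the retained pair-copulae. It also gives a Bayesian network, in which $v_i$ has the parents $U_{i,k_i}$. Since the test applies to arbitrary families of sets, it removes the logarithmic factor from the recognition of totally balanced matrices and chordal bipartite graphs as well.

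The result concerns asymptotic running time, and the algorithm has not been implemented. It does not compute doubly lexical orderings of arbitrary matrices, and it does not exhibit a long induced cycle when it rejects. Nor does it choose among the vines that share a graph, which is a statistical question.

## References

Alderete, A., 2021. Efficient algorithm for checking 2-chordal (doubly chordal) bipartite graphs. arXiv:2104.05230.

Anstee, R. P., Farber, M., 1984. Characterizations of totally balanced matrices. Journal of Algorithms 5, 215–230.

Arlazarov, V. L., Dinic, E. A., Kronrod, M. A., Faradžev, I. A., 1970. On economical construction of the transitive closure of a directed graph. Soviet Mathematics Doklady 11, 1209–1210.

Bedford, T., Cooke, R. M., 2002. Vines – a new graphical model for dependent random variables. Annals of Statistics 30, 1031–1068.

Brechmann, E. C., Czado, C., Aas, K., 2012. Truncated regular vines in high dimensions with application to financial data. Canadian Journal of Statistics 40, 68–85.

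Chakraborty, S., Jo, S., 2026. Optimal labeling schemes for Γ-free matrices. arXiv:2610.29184.

Dißmann, J., Brechmann, E. C., Czado, C., Kurowicka, D., 2013. Selecting and estimating regular vine copulae and application to financial returns. Computational Statistics and Data Analysis 59, 52–69.

Dragan, F. F., Nicolai, F., Brandstädt, A., 1999. Convexity and HHD-free graphs. SIAM Journal on Discrete Mathematics 12, 119–135.

Fagin, R., 1983. Degrees of acyclicity for hypergraphs and relational database schemes. Journal of the ACM 30, 514–550.

Farber, M., 1983. Characterizations of strongly chordal graphs. Discrete Mathematics 43, 173–189.

Golumbic, M. C., Goss, C. F., 1978. Perfect elimination and chordal bipartite graphs. Journal of Graph Theory 2, 155–163.

Hobæk Haff, I., Aas, K., Frigessi, A., Lacal, V., 2016. Structure learning in Bayesian Networks using regular vines. Computational Statistics and Data Analysis 101, 186–208.

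Kloks, T., Kratsch, D., 1995. Treewidth of chordal bipartite graphs. Journal of Algorithms 19, 266–281.

Kovács, E., Szántai, T., 2017. On the connection between cherry-tree copulas and truncated R-vine copulas. Kybernetika 53, 437–460.

Kurowicka, D., Cooke, R. M., 2006. Completion problem with partial correlation vines. Linear Algebra and its Applications 418, 188–200.

Laurent, M., Tanigawa, S., 2020. Perfect elimination orderings for symmetric matrices. Optimization Letters 14, 339–353.

Lehel, J., 1985. A characterization of totally balanced hypergraphs. Discrete Mathematics 57, 59–65.

Lubiw, A., 1987. Doubly lexical orderings of matrices. SIAM Journal on Computing 16, 854–879.

Morales-Nápoles, O., 2011. Counting vines. In: Kurowicka, D., Joe, H. (Eds.), Dependence Modeling: Vine Copula Handbook. World Scientific.

Paige, R., Tarjan, R. E., 1987. Three partition refinement algorithms. SIAM Journal on Computing 16, 973–989.

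Spinrad, J. P., 1993. Doubly lexical ordering of dense 0–1 matrices. Information Processing Letters 45, 229–235.

Tarjan, R. E., Yannakakis, M., 1984. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. SIAM Journal on Computing 13, 566–579.

Tran, H. M., Tran, T. N., Tsujie, S., 2024. Vines and MAT-labeled graphs. Forum of Mathematics, Sigma 12. arXiv:2311.17793.

Tran, T. N., Tsujie, S., 2023. MAT-free graphic arrangements and a characterization of strongly chordal graphs by edge-labeling. Algebraic Combinatorics 6. arXiv:2204.08878.

Uehara, R., 2002. Linear time algorithms on chordal bipartite and strongly chordal graphs. In: Automata, Languages and Programming. Lecture Notes in Computer Science 2380, Springer, pp. 993–1004.

Zhu, K., Kurowicka, D., 2022. Regular vines with strongly chordal pattern of (conditional) independence. Computational Statistics and Data Analysis 172, 107461.
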